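# Selecting Nearly Optimal Shift Parameters for the Relaxed Shifted Modulus-Based Gauss–Seidel Method Is NP-Hard on the Five-Point Test Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sengar, Kumar and Deepmala select the two shift parameters of their relaxed shifted modulus-based Gauss–Seidel method by a grid search, and they ask for a strategy that gives optimal or nearly optimal values. It is shown that no such strategy runs in polynomial time for all right-hand sides, unless P = NP. The five-point matrix, the initial vector and the tolerance are those of their first experiment. Only the grid size and the rational right-hand side vary. The iteration is carried out in exact arithmetic, and the parameters range over a fixed region containing their admissible intervals. If the unshifted method needs $N$ iterations, then for every fixed $0<\delta<1/2$ it is NP-hard to decide whether some pair needs at most $N^{\delta}$ iterations or every pair needs more than $N^{1-\delta}$. The pairs that stop within $K$ iterations can form $2^{\Omega(K)}$ connected components. The hard right-hand sides have exponentially large entries. For the corresponding linear system, the best iteration count is computable in polynomial time.

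**Keywords:** Shifted splitting, Modulus-based method, Linear complementarity problems, Parameter selection, NP-hardness.

**MSC Classification:** 90C33, 65F10, 68Q17

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\operatorname{LCP}(q,A)$ asks for a vector $z$ with
$$
z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}
$$
Discretized obstacle and free-boundary problems lead to large sparse instances of (1), which are commonly solved by relaxation [1, 2].

Modulus-based methods replace (1) by an equation involving the absolute value of an auxiliary vector. They originate with van Bokhoven [3], and Bai [4] combined them with general matrix splittings. Sengar, Kumar and Deepmala [5] recently added two shifts $\phi_1,\phi_2$ to the splitting. Their Gauss–Seidel version is called RSMGS. They proved its convergence on explicit admissible intervals and searched these intervals on a grid for the smallest iteration count. In their first experiment, this reduces the count from 42–45 to 11–12. They left open how to determine optimal or nearly optimal shifts. Parameter selection is also listed as a challenge in the review [6].

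The known optimal parameters concern other measures of speed. Young's formula minimizes the asymptotic factor of linear SOR [7]. Cvetković, Hadjidimos and Kostić optimized a majorizing bound for the modulus-based AOR method [8]. The actual iteration count has been studied in the data-driven framework of Gupta and Roughgarden [9]. Khodak, Chow, Balcan and Talwalkar obtained learning guarantees for linear SOR [10], and Prasad and Sharma obtained them for a first-order linear programming solver [11]. Closest to our question, Sharma [12] studied the complexity of algorithm configuration. That work includes capacity lower bounds for the iteration count of gradient descent on specially designed piecewise quadratic objectives. We know of no published hardness result for selecting the parameters of a modulus-based method.

In this paper, we prove such a result for the standard test matrix, which is symmetric, strictly diagonally dominant and has condition number below 3. Since the initial vector and the tolerance are also prescribed, the whole reduction must be stored in $q$.

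Three general ideas are taken from earlier work. Repeated folding produces exponentially many oscillations, as in Telgarsky [13]. Disser and Skutella [14] encoded Partition in the run of a standard algorithm. Our upper bounds count sign patterns in the manner of Goldberg and Jerrum [15].

Our results are listed below. They concern exact arithmetic and the search region $\mathcal S$ of Section 3.

1. It is NP-hard to distinguish right-hand sides for which shifting reduces the count from $N$ to $N^\delta$ from those for which it cannot reach $N^{1-\delta}$. The choice $\phi_1=\phi_2=0$ is always within a factor $N$ of optimal, so the exponent in this gap is best possible.
2. Without any complexity assumption, the pairs that stop within $K$ iterations can form $2^{\lfloor (K-105)/6\rfloor}$ connected components, with $n=100K^2$.
3. Whether some pair stops within $K$ iterations can be decided in time $(nK)^{O(K)}$ times a polynomial. Under the exponential time hypothesis, $2^{o(K)}$ times a polynomial is impossible. For the linear system $Az+q=0$, polynomial time suffices.

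Section 2 collects notation and auxiliary results. Section 3 states the method and the selection problem. Section 4 constructs the parts of the hard right-hand sides, and Section 5 proves the main results. Section 6 concludes the paper.

## 2 Preliminaries

Inequalities, absolute values and $x_+=\max(x,0)$ are understood componentwise. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm that it induces. All constants in $O(\cdot)$ are absolute.

Let $n=m^2$. The index $(i-1)m+j$ is identified with the node in row $i$ and column $j$ of the $m\times m$ grid. Rows are numbered downwards, and $\mathbf e_v$ is the unit vector of the node $v$. Throughout,
$$
(Lx)_{i,j}=x_{i-1,j}+x_{i,j-1},\qquad U=L^T,\qquad E=L+U,\qquad A=8I-E,
$$
where entries outside the grid are zero. This is the matrix of [5, Example 5.1] with $\mu=4$. Its eigenvalues lie in $(4,12)$, and $\kappa_m=\rho(E)=4\cos(\pi/(m+1))$.

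**Definition 2.1.** The *quadrant* of the node $(i,j)$ consists of the nodes $(i',j')$ with $i'\ge i$ and $j'\ge j$.

The entry $(L^h)_{vu}$ counts the paths from $u$ to $v$ made of $h$ steps down or to the right. In particular, it vanishes unless $v$ lies in the quadrant of $u$.

**Definition 2.2.** An instance of *Partition* is a list of nonnegative integers $d_1,\dots,d_r$. A *solution* is a choice of signs with $\sum_j\pm d_j=0$.

We need the following known results.

**Lemma 2.1 ([16, 17]).** *Deciding whether an instance of Partition has a solution is NP-complete. Under the exponential time hypothesis, it cannot be done in time $2^{o(r)}$ times a polynomial in the input length.*

The second assertion combines the sparsification lemma of [17] with the textbook reduction from 3-SAT, in which $r$ is linear in the number of variables and clauses.

**Lemma 2.2 ([18]).** *A family of $s$ rational polynomials of degree at most $d$ in two variables takes $(sd)^{O(1)}$ different sign vectors on $\mathbb R^2$. These can be listed in time polynomial in $s$, $d$ and the length of the coefficients.*

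**Lemma 2.3 (cf. [19]).** *Let $z^*$ solve (1), and put $\operatorname{RES}(z)=\|\min(Az+q,z)\|_2$. Then*
$$
\tfrac14\|z-z^*\|_2\le\operatorname{RES}(z)\le13\|z-z^*\|_2 .
$$

*Proof.* The upper bound follows from $\|A\|_2\le12$. Put $e=z-z^*$ and $h=\min(Az+q,z)$. The vectors $z-h$ and $Az+q-h$ are nonnegative and complementary, so $(e-h)^T(Ae-h)\le0$. Hence $4\|e\|_2^2\le13\|e\|_2\|h\|_2$. ∎

## 3 The RSMGS Method and the Selection of Its Parameters

**Method 3.1 ([5], RSMGS method).** Given $\phi=(\phi_1,\phi_2)$, start from $x^{(0)}=(1,0,1,0,\dots)^T$ and compute
$$
\big((16+\phi_1)I-(1+\phi_2)L\big)x^{(k+1)}=(U+\phi_1I-\phi_2L)x^{(k)}+E|x^{(k)}|-2q. \tag{2}
$$
Put $z^{(k)}=x^{(k)}_+$. The count $\operatorname{IT}(\phi)$ is the least $k\ge1$ with $\operatorname{RES}(z^{(k)})<10^{-5}$, or $\infty$ if there is none.

Let $s=\min(8,8+\phi_1)$. A pair is *admissible* in the sense of [5, Theorem 4.3] if
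$$
s>\kappa_m,\qquad -s^2/\kappa_m^2<\phi_2<s^2/\kappa_m^2-1. \tag{3}
$$
It is convenient to use the quantities
$$
a=\frac18,\qquad f=\frac q8,\qquad \omega=\frac{16}{16+\phi_1},\qquad \tau=\frac{1+\phi_2}{16+\phi_1},\qquad \theta=1-\omega .
$$
We identify $\phi$ with $(\omega,\tau)$. Then (2) becomes
$$
(I-\tau L)\big(x^{(k+1)}-x^{(k)}\big)=\omega\big(aEx^{(k)}_+-x^{(k)}-f\big). \tag{4}
$$
A sequence satisfying (4), from any initial vector, is called a *run with data $f$*.

**Definition 3.1.** The *search region* is
$$
\mathcal S=\big(0,\tfrac65\big]\times\big[-\tfrac15,\tfrac3{10}\big]\ \cup\ \big(0,\tfrac75\big]\times\big[-\tfrac1{10},\tfrac15\big]
$$
in the $(\omega,\tau)$-plane. We write $\operatorname{IT}^*=\min_{\mathcal S}\operatorname{IT}$. The count of the unshifted method, for which $\phi_1=\phi_2=0$ and $(\omega,\tau)=(1,\frac1{16})$, is denoted by $N$.

**Remark 3.1.** For $m\ge20$, every admissible pair lies in $\mathcal S$. Indeed, $\kappa_m^2>15.5$, so (3) gives $0<\omega<7/5$ and
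$$
-\frac{s^2/15.5-1}{8+s}<\tau<\frac{s^2/15.5}{8+s}.
$$
It remains to use $s\le8$ in general, and $s<16/3$ when $\omega>6/5$.

Put
$$
R=(I-\tau L)^{-1},\qquad S=I-\omega R,\qquad G_h=a\omega S^{h-1}RE .
$$
A run starting from zero satisfies
$$
x^{(k)}=F^k(f)+\sum_{l<k}G_{k-l}\,x^{(l)}_+,\qquad F^k(f)=(S^k-I)f. \tag{5}
$$
We call $F^k(f)$ the *free response*. A node $v$ *fires at time $k$* if $x^{(k)}_v>0$.

Most of the analysis takes place in the square
$$
\mathcal N=\{|\omega-\omega_*|\le10^{-3},\ |\tau|\le10^{-3}\},\qquad \omega_*=(1-a\sqrt2)^{-1}=1.2147\ldots
$$
There $-0.216<\theta<-0.213$ and $0.151<a\omega<0.153$.

**Lemma 3.1.**

1. *The value $x^{(k)}_{i,j}$ depends only on the entries of $f$ and $x^{(0)}$ in rows at most $i+k$ and columns at most $j+k$.*
2. *One step of (4) is Lipschitz in $x^{(k)}$. The constant is at most $7$ on $\mathcal S$, at most $0.83$ on $\mathcal N$, and at most $5/7$ for the unshifted method.*
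3. *On $\mathcal N$, we have $\|S\|\le0.22$ and $\sum_h\|G_h\|\le4/5$. A change of size $\Delta$ in the parameters changes $S^k$ by $O(\Delta)$, uniformly in $k$. It changes the matrices $G_h$ by a total of $O(\Delta)$.*
4. *Let $x^{(k)}$ be a run with data $f$ at $(\omega,\tau)\in\mathcal N$. Let $\tilde x^{(k)}$ be the run from zero with data $\tilde f$ at $(\omega,\tilde\tau)\in\mathcal N$. Then*
$$
\sup_k\|x^{(k)}-\tilde x^{(k)}\|=O\big(\|x^{(0)}\|+\|f-\tilde f\|+|\tau-\tilde\tau|\,\|\tilde f\|\big).
$$

*Proof.* The matrix $R=\sum_h\tau^hL^h$ moves information only down and to the right, and $E$ moves it by one node. This proves (1).

The Lipschitz constant of a step is at most $\|S\|+\|G_1\|$, where
$$
\|S\|\le|\theta|+\frac{2\omega|\tau|}{1-2|\tau|},\qquad \|G_1\|\le\frac{\omega}{2(1-2|\tau|)} .
$$
This gives (2) and the two bounds in (3). The rest of (3) follows by telescoping the powers of $S$. Assertion (4) is the usual perturbation bound for a contraction, since $\sup_k\|\tilde x^{(k)}\|=O(\|\tilde f\|)$. ∎

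## 4 Construction of Hard Test Problems

The right-hand side will be a sum of three vectors. The first forces every fast pair to lie near a prescribed pair $(\omega_0,\tau_0)$. Each of the other two creates a pulse whose height records $\omega-\omega_0$. The pulse travels across the grid, and the recorded number is folded once every three iterations. If the final number is negative, the pulse disappears. If it is positive, the pulse travels on and keeps the residual large.

For a rational number $\nu\in[1.41,\sqrt2)$, define
$$
\omega_0=\frac1{1-a\nu},\qquad \tau_0=a\omega_0\Big(1-\frac{\nu^2}2\Big)>0. \tag{6}
$$
This is the pair $\phi=(-2\nu,1-\nu^2)$. As $\nu\to\sqrt2$, it tends to the center of $\mathcal N$.

### 4.1 Localization of the Parameters

Let $\mathcal B=\{(1,1),(1,2),(1,3)\}$ and $y=(1,\nu,\nu^2/2)^T$. With all matrices restricted to $\mathcal B$, direct multiplication gives
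$$
\omega_0(I-aE)y=(I-\tau_0L)y. \tag{7}
$$
Define $\bar x=y$ on $\mathcal B$ and $\bar x_{i,j}=-10^{i+j}$ elsewhere. Then $\bar x$ is a fixed point of (4) for the data $\bar f=aE\bar x_+-\bar x$.

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ such that the following holds whenever $\nu$ is close enough to $\sqrt2$. Let $x^{(k)}$ be the run from zero with data $\bar f$ at $(\omega,\tau)\in\mathcal S$, and put $e^{(k)}=x^{(k)}-\bar x$.*

1. *We have $x^{(k)}\ge0$ on $\mathcal B$. If $(\omega,\tau)\in\mathcal N$ and $k\ge1$, then $x^{(k)}\le\bar x/2$ outside $\mathcal B$.*
2. *If $\tau=\tau_0$, then $e^{(k)}_{\mathcal B}=-(1-\omega/\omega_0)^ky$.*
3. *If $\|e^{(k)}_{\mathcal B}\|\le\epsilon<C_0^{-k}$ for some $k\ge1$, then*
$$
(\omega,\tau)\in\mathcal N,\qquad |\tau-\tau_0|\le5^k\epsilon,\qquad |\omega-\omega_0|\le C_0\epsilon^{1/k}.
$$

*Proof.* We show by induction that $|e^{(k)}|\le|\bar x|$. This holds for $k=0$. If it holds for $k$, then $\hat e=x^{(k)}_+-\bar x_+$ equals $e^{(k)}$ on $\mathcal B$ and zero elsewhere. By (4),
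$$
e^{(k+1)}=\theta e^{(k)}+\omega b,\qquad b=R\big(aE\hat e-\tau Le^{(k)}\big).
$$
On $\mathcal B$ we have $Ly\le Ey\le1.42y$, and therefore
$$
|b|\le\frac{1.42\max(|a-\tau|,a)}{1-1.42|\tau|}\,y .
$$
The factor is at most $2/3$ on the first rectangle of $\mathcal S$ and at most $3/7$ on the second.

At every node $(i,j)$, the vector $aE\hat e-\tau Le^{(k)}$ is bounded by $1+0.6\cdot10^{i+j-1}\le0.07\cdot10^{i+j}$. Applying $R$ increases this bound by a factor of at most $1/0.94$. Hence $|b|\le|\bar x|/10$ outside $\mathcal B$. In all cases $|\theta||\bar x|+\omega|b|\le|\bar x|$, which completes the induction. Since $|\theta|+\omega/10<1/2$ on $\mathcal N$, assertion (1) follows.

For the rest of the proof, restrict all matrices to $\mathcal B$. We have shown that
$$
e^{(k)}_{\mathcal B}=-J^ky,\qquad J=I-\omega R(I-aE).
$$
Thus (7) gives (2). The vector $h=(a-\tau,\,a\tau,\,-a)^T$ satisfies $h^TJ=\theta h^T$ and $h^Ty=(\tau_0-\tau)/\omega_0$. Consequently,
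$$
h^TJ^ky=\theta^k(\tau_0-\tau)/\omega_0 . \tag{8}
$$

Consider the limiting value $\nu=\sqrt2$, for which $\tau_0=0$. We claim that $J^3y=0$ only at $(\omega_*,0)$. By (8), $J^3y=0$ requires $\tau=0$ or $\omega=1$. If $\tau=0$, then $J^3y=(1-\omega/\omega_*)^3y$. If $\omega=1$, the characteristic polynomial of $J$ is
$$
\lambda\big(\lambda^2-2a\tau\lambda-2a(a-\tau)\big).
$$
For $\tau\ne a$, zero is a simple eigenvalue and $(Jy)_1=a\nu\ne0$, so $J^3y\ne0$. For $\tau=a$, we have $J\ge0$ and $J_{22}=a^2>0$, so again $J^3y\neq0$. This proves the claim.

Hence, at each point of the closure of $\mathcal S\setminus\mathcal N$, the vector $y$ has a nonzero spectral projection onto the nonzero eigenvalues of $J$. The projection onto the eigenvalues outside a small circle about zero is continuous in $(\omega,\tau)$. On its range, $J$ has a locally bounded inverse. Thus $\|J^ky\|\ge c^k$ for some $c>0$ and all $k\ge1$, throughout a neighborhood of $(\omega,\tau,\sqrt2)$. By compactness, one constant $c$ serves for all of $\mathcal S\setminus\mathcal N$ and all $\nu$ close to $\sqrt2$.

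If $C_0\ge1/c$, the hypothesis of (3) therefore forces $(\omega,\tau)\in\mathcal N$. There $|\theta|>1/5$, and (8) gives the bound on $\tau-\tau_0$. Since $\|J\|\le0.83$ on $\mathcal N$, replacing $\tau$ by $\tau_0$ changes $J^ky$ by $O(5^k\epsilon)$. By (2), we obtain $|1-\omega/\omega_0|^k=O(5^k\epsilon)$. Enlarging $C_0$ completes the proof. ∎

### 4.2 Generation of a Pulse

Nonnegative data push the iterates downwards. Because $\omega>1$ and $\tau_0>0$, they can nevertheless cause an overshoot at one node and one time.

**Lemma 4.2.** *Let $v$ be the right or lower neighbor of $u$, and let $\xi\in[1/4,1]$. Define $g_u=1/\tau_0$, $g_v=\xi$, $g=1$ on the rest of the quadrant of $u$, and $g=0$ elsewhere. Let $(\omega,\tau_0)\in\mathcal N$, with $\tau_0$ sufficiently small. Then $F^k(g)$ vanishes outside the quadrant of $u$. All its entries are nonpositive for all $k$, except possibly*
$$
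F^2_v(g)=\omega\big(2(\omega-1)-\xi(2-\omega)\big). \tag{9}
$$

*Proof.* The claim about the support holds because $S$ is a polynomial in $L$. Uniformly in $k\geq1$, we have $S^k=\theta^kI-k\theta^{k-1}\omega\tau_0L+O(\tau_0^2)$. Hence
$$
F^k(g)=-(1-\theta^k)g-k\theta^{k-1}\omega L\mathbf e_u+O(\tau_0),
$$
and the error term vanishes at $u$ and $v$. Now $1-\theta^k>0.95$. The number $-k\theta^{k-1}\omega$ is less than $0.53$ for $k=2$ and less than $0.05$ otherwise. The assertions follow. ∎

We use two values of $\xi$. For $\xi=1/4$, the value (9) exceeds $1/4$. For $\xi_0=2(\omega_0-1)/(2-\omega_0)\approx0.55$, it equals $(2+\xi_0)\,\omega(\omega-\omega_0)$.

### 4.3 A Chain of Folds

Define the rational numbers
$$
\begin{aligned}
\lambda_+&=(a\omega_0)^2\big[a\omega_0(1+4\tau_0^2)-2(2\omega_0-1)\tau_0\big],\\
\lambda_-&=(a\omega_0)^2\,\tau_0\,(2\omega_0-1-a\omega_0\tau_0).
\end{aligned}
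$$
Both lie in $(0,1)$ when $\tau_0$ is small. Let $\psi(s)=\max(\lambda_+s,-\lambda_-s)$. For *offsets* $c_0,\dots,c_\ell$, put
$$
s_0(t)=t-c_0,\qquad s_p(t)=\psi(s_{p-1}(t))-c_p\quad(1\le p\le\ell). \tag{10}
$$
We now make the iteration evaluate (10).

Let $T=3\ell+2$ and $H=20^T$. In this subsection, coordinates are relative to a fixed node, and the grid is assumed to contain all nodes that are mentioned. The following nodes are *scheduled*. Each is assigned a time $k_v$.

| Node | Position | Time $k_v$ | Range |
|---|---|---|---|
| $\alpha_p$ | $(p,\,-2p)$ | $3p+2$ | $0\le p\le\ell$ |
| gate $\beta_p$ | $(p,\,-2p-1)$ | $3p+3$ | $0\le p<\ell$ |
| clock nodes | $(i,\,-2p-1)$ | $4p+5-i$ | $0\le p<\ell,\ \ p+1\le i\le4p+3$ |

The two highest clock nodes in column $-2p-1$ are denoted by $\mu_p$, in row $p+1$, and $\chi_p$, in row $p+2$. Put $Z_v=0$ at the gates and at $\alpha_\ell$. At all other scheduled nodes, put $Z_v=20^{T-k_v}\ge20$.

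The nodes with $k_v=2$ are called *sources*. They are $\alpha_0$ and the lowest node of each clock column. All other scheduled nodes are called *driven*. A driven node $v$ has exactly one neighbor $u$ with $k_u<k_v$ and $Z_u>0$, called its *driver*, and $k_u=k_v-1$. The driver of $\alpha_{p+1}$ is $\mu_p$, that of $\beta_p$ is $\alpha_p$, and that of a clock node is the node below it. Every other scheduled neighbor of $v$ has $Z\le Z_u/400$.

Let $\mathcal Q$ be the quadrant of $(-1,-2\ell)$. It contains all scheduled nodes. Among them, only $\alpha_\ell$ has a neighbor outside $\mathcal Q$.

**Lemma 4.3.** *There is an absolute constant $\eta>0$ with the following property. Let $\tau_0\le\eta/H$. Let $\Lambda\ge H$ and $c_0,\dots,c_\ell\in[0,\eta]$ be rational. One can compute in polynomial time a rational vector $f\ge0$, supported on $\mathcal Q$ and with $\|f\|=O(\Lambda/\tau_0)$, such that the following holds. Suppose that $\tau=\tau_0$ and $\Lambda|\omega-\omega_0|\le\eta$, and put*
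$$
t=\Lambda\omega(\omega-\omega_0).
$$
*Then the run from zero with data $f$ has these properties.*

1. *For $1\le k\le T$, the vector $x^{(k)}$ vanishes outside $\mathcal Q$. For $v\in\mathcal Q$, we have $x^{(k)}_v\le-1$ unless $v$ is scheduled at time $k$.*
2. *For $2\le k<T$, some scheduled node has $x^{(k)}_v\ge1$.*
3. *The output $Y=x^{(T)}_{\alpha_\ell}$ satisfies $Y=s_\ell(t)+O(H|t|/\Lambda)$.*
4. *If $Y\le0$, then (1) holds for all $k\ge1$. If $Y>0$, then at time $T+h$ the node $h$ places to the left of $\alpha_\ell$ has value at least $7^{-h}Y$.*

*Proof.* **Step 1: the data.** Put $c_v=c_p$ for $v=\alpha_p$, and $c_v=0$ at the other scheduled nodes. We choose $f$ so that, at $\omega=\omega_0$,
$$
F^{k_v}_v(f)=Z_v-c_v-\sum_{k_u<k_v}(G_{k_v-k_u})_{vu}Z_u \tag{11}
$$
for every scheduled $v$.

Let $f^\circ$ be zero outside $\mathcal Q$ and equal to $H$ at the nodes of $\mathcal Q$ that are not driven. Determine its entries at the driven nodes by imposing (11) at those nodes. If $\tau_0$ and the offsets are replaced by zero, then $S=\theta I$ and $G_h=a\omega_0\theta^{h-1}E$. The equation at a node $v$ with driver $u$ then reads
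$$
(1-\theta^{k_v})f^\circ_v=a\omega_0Z_u-Z_v,\qquad\text{so that}\qquad 0.09Z_u\le f^\circ_v\le Z_u. \tag{12}
$$
The actual linear system differs from this diagonal one by $O(\tau_0)$ in its matrix and by $O(\tau_0H+\eta)$ in its right-hand side. Hence it has a unique solution, within $O(\eta)$ of (12). In particular, $f^\circ\ge0$.

For each source, add a multiple of the vector of Lemma 4.2 with $\xi=1/4$. For $\alpha_0$, take $u$ to be its upper neighbor. For the other sources, take $u$ to be the left neighbor. In each case, the quadrant of $u$ contains no other scheduled node. Since $F^2_v(f^\circ)<0$ at a source, a positive multiple of size $O(H)$ gives (11) there, and the other equations are unaffected.

Finally, add $\Lambda/(2+\xi_0)$ times the vector of Lemma 4.2 for $\alpha_0$ with $\xi=\xi_0$. This adds exactly $t$ to $F^2_{\alpha_0}$. The resulting vector is $f$.

**Step 2: the values at the scheduled times.** Suppose for the moment that nodes fire only at their scheduled times. By (5), the values $X_v=x^{(k_v)}_v$ solve
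$$
X_v=F^{k_v}_v(f)+\sum_{k_u<k_v}(G_{k_v-k_u})_{vu}(X_u)_+. \tag{13}
$$
The right-hand side is a contraction in $X$ with constant $4/5$.

Let $Z+\zeta$ be the solution obtained by keeping the term $t$ but replacing $\omega$ by $\omega_0$ everywhere else. By (11), $\zeta=0$ when $t$ and the offsets vanish. Hence $\|\zeta\|=O(\eta)$. Lemma 3.1(3) and formula (9) give
$$
\|X-Z-\zeta\|=O(H|\omega-\omega_0|)=O(H|t|/\Lambda). \tag{14}
$$
Subtracting (11), we find
$$
\zeta_v=t\,[v=\alpha_0]-c_v+\sum_{k_u<k_v}(G_{k_v-k_u})_{vu}\,\tilde\zeta_u . \tag{15}
$$
Here $[v=\alpha_0]$ is $1$ at $\alpha_0$ and $0$ elsewhere. Also, $\tilde\zeta_u=(\zeta_u)_+$ if $Z_u=0$, and $\tilde\zeta_u=\zeta_u$ otherwise.

An entry $(G_h)_{vu}$ vanishes if $u$ lies two or more columns to the right of $v$. So a node in column $-2p-1$ is affected only by columns at most $-2p$. The nodes $\alpha_{p'}$ and $\beta_{p'}$ in these columns have times at least $3p+2$. Induction on time, for all $p$ together, shows that $\zeta_v=0$ at every node of column $-2p-1$ with $k_v\le3p+2$.

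Thus $\zeta_{\alpha_{p+1}}$ is determined from $s=\zeta_{\alpha_p}$ through the three nodes $\beta_p,\chi_p,\mu_p$. We have
$$
G_1=a\omega_0\sum_h\tau_0^hL^hE,\qquad G_2=a\omega_0\sum_h\big(1-(h+1)\omega_0\big)\tau_0^hL^hE .
$$
Counting paths in (15) gives
$$
\begin{aligned}
\zeta_{\beta_p}&=a\omega_0s,\qquad \zeta_{\chi_p}=a\omega_0\tau_0^2s,\\
\zeta_{\mu_p}&=a\omega_0\big[(1-2\omega_0)\tau_0s+(1+3\tau_0^2)(\zeta_{\beta_p})_++\zeta_{\chi_p}\big],\\
\zeta_{\alpha_{p+1}}&=a\omega_0\big[\zeta_{\mu_p}+(1-2\omega_0)\tau_0(\zeta_{\beta_p})_+\big]-c_{p+1}=\psi(s)-c_{p+1}.
\end{aligned}
$$
Since $\zeta_{\alpha_0}=t-c_0$, we obtain $\zeta_{\alpha_\ell}=s_\ell(t)$.

**Step 3: no other firing occurs.** Let $X$ solve (13), and consider the candidate
$$
x^{(k)}=F^k(f)+\sum_{k_u<k}(X_u)_+\,G_{k-k_u}\mathbf e_u . \tag{16}
$$
It vanishes outside $\mathcal Q$ for $k\le T$. If $X_{\alpha_\ell}\le0$, it does so for all $k$.

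Take $v\in\mathcal Q$ and a time $k\ge1$ at which $v$ is not scheduled. The vectors from Lemma 4.2 contribute nonpositive amounts to $x^{(k)}_v$, so they may be dropped from an upper bound. In what remains, replace $X$ by $Z$, replace $\omega$ by $\omega_0$, and replace $\tau_0$ and the offsets by zero. This changes the value by $O(\eta)$, because $H\tau_0\le\eta$ and $H|\omega-\omega_0|\le\eta$.

If $v$ is not driven, the resulting value is at most
$$
-0.95H+\tfrac45\cdot\tfrac H{400}<-1.4 .
$$
If $v$ has driver $u$, then by (12) it is at most
$$
-0.95\cdot0.09Z_u+0.153\big(\theta^2+\tfrac3{400}\big)Z_u\le-0.07Z_u\le-1.4 .
$$
For small $\eta$, therefore, $x^{(k)}_v\le-1$.

It follows that (16) satisfies (5) up to time $T$, and at all times if $X_{\alpha_\ell}\le0$. Hence it is the true run. This proves (1) and the first part of (4). Assertion (3) follows from (14). Assertion (2) holds because the last clock column contains a node for each of the times $2,\dots,T-1$.

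**Step 4: a positive output persists.** To the left of $\alpha_\ell$, both $f$ and $x^{(T)}$ vanish. Suppose that $f$ and $x^{(k)}$ vanish to the left of column $j$. Then $x^{(k+1)}=a\omega REx^{(k)}_+$ on those columns. It vanishes to the left of column $j-1$. Since $R\ge I$, we also have $x^{(k+1)}_{i,j-1}\ge a\omega\,(x^{(k)}_{i,j})_+$. As $a\omega>1/7$, induction proves the rest of (4). ∎

### 4.4 Encoding of Partition

The two slopes of $\psi$ are very different. We compensate for this by using two folds for each integer.

**Lemma 4.4.** *Let $d_1,\dots,d_r$ be an instance of Partition, and let $\ell=2r+1$. From this instance and $\lambda_\pm$, one can compute in polynomial time a rational $\gamma\in(0,1)$ and two lists of rational offsets in $[0,1]$ with the following property. Let $s_\ell$ and $s'_\ell$ be the corresponding functions (10), and put $\Psi=\max(s_\ell,s'_\ell)$. There are pairwise disjoint open intervals, one for each solution of the instance, such that*

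1. *each interval contains a point $t\in[-1,1]$ with $\Psi(t)\le-2\gamma$;*
2. *$\Psi(t)\ge\gamma(1+|t|)$ for every real $t$ outside the intervals.*

*Proof.* Put $\sigma_+=1/\lambda_+$, $\sigma_-=-1/\lambda_-$ and $P=\sigma_+\sigma_-<0$. An *itinerary* is a sequence $\sigma\in\{\sigma_+,\sigma_-\}^{2r}$. Write $\pi_0=1$ and $\pi_p=\sigma_1\cdots\sigma_p$. Define
$$
V_0=\sum_{j=1}^rd_j\big(2P^{1-j}\pi_{2j-1}-\sigma_+-\sigma_-\big),\qquad V_j=\pi_{2j}-P^j\quad(1\le j\le r).
$$
The equations $V_1=\dots=V_r=0$ hold exactly when $\sigma_{2j-1}\ne\sigma_{2j}$ for every $j$. In that case $V_0=(\sigma_+-\sigma_-)\sum_j\pm d_j$, where the signs are those of the $\sigma_{2j-1}$. Thus the itineraries at which all $V_j$ vanish correspond one-to-one to the solutions.

Choose positive integers $\Theta$ and $B$ of polynomial length such that, for every itinerary, all $\Theta\pi_p$ and $\Theta V_j$ are integers of absolute value less than $B$. For $\Theta$, a power of the product of the numerators and denominators of $|\sigma_\pm|$ suffices. The integer
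$$
V(\sigma)=\Theta\sum_{j=0}^rB^jV_j=\sum_{p=0}^{2r}b_p\pi_p
$$
vanishes exactly when all $V_j$ vanish. The rational coefficients $b_p$ do not depend on $\sigma$. Choose an integer $W>B\sum_p|b_p|$, so that $|V(\sigma)|<W$. Set
$$
c_p=\Theta W(4B)^{2r-p},\qquad c'_p=c_p+b_p\qquad(0\le p\le2r),\qquad c_\ell=c'_\ell=\frac1{4B^2}.
$$
Note that $|b_p|\le c_p/2$.

Let $V(\sigma)=0$. Starting from $s_{2r}=0$, define $s_{p-1}=\sigma_p(s_p+c_p)$. Define $s'_p$ in the same way from the offsets $c'_p$. By induction, $|s_p|,|s'_p|\le c_p/2$. Hence $s_p+c_p>0$ and $s'_p+c'_p\ge0$, so both sequences satisfy (10). They have the same input, namely the integer
$$
t_\sigma=\sum_{p\le2r}\pi_pc_p=\sum_{p\le2r}\pi_pc'_p .
$$
We have $|t_\sigma|\le2c_0$ and $\Psi(t_\sigma)=-c_\ell$. The signs of the numbers $s_p(t_\sigma)$ determine $\sigma$, so the integers $t_\sigma$ are distinct. We take the open intervals of radius $1/2$ around them.

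Conversely, let $\Psi(t)<c_\ell$. Since $\psi(s)\ge|s|/B$, both $|s_{2r}|$ and $|s'_{2r}|$ are less than $1/(2B)$. The signs along the two orbits define itineraries $\sigma$ and $\sigma'$ for which
$$
t=\sum_{p\le2r}\pi_pc_p+\pi_{2r}s_{2r}=\sum_{p\le2r}\pi'_pc_p+V(\sigma')+\pi'_{2r}s'_{2r}.
$$
Both sums are multiples of $W$, and both final terms have absolute value below $1/2$. Hence $W$ divides the integer $V(\sigma')$. It follows that $V(\sigma')=0$ and $|t-t_{\sigma'}|<1/2$.

For every $t$, we also have $s_\ell(t)\ge B^{-\ell}|t|-2c_0$. Now divide all offsets and all inputs by $2c_0$, which is allowed because $\psi$ is positively homogeneous. Put $\gamma_0=c_\ell/(2c_0)$, using the values before division. Then $\Psi=-\gamma_0$ at the centers of the intervals, and $\Psi(t)\ge\max(\gamma_0,\,B^{-\ell}|t|-1)$ outside the intervals. The choice $\gamma=\gamma_0B^{-\ell}/4$ gives (1) and (2). ∎

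## 5 Complexity Analysis

We first combine the constructions of Section 4. We then derive the lower bounds and compare them with an exact algorithm.

**Theorem 5.1.** *Let $d_1,\dots,d_r$ be an instance of Partition, let $K\ge6r+105$, and put $m=10K$. In time polynomial in $K$ and the length of the instance, one can compute $q\in\mathbb Q^{m^2}$ for which Method 3.1 has the following properties.*

1. *If the instance has no solution, then $\operatorname{IT}(\phi)>K$ for all $\phi\in\mathcal S$.*
2. *If it has $M\ge1$ solutions, then $\{\phi\in\mathcal S:\operatorname{IT}(\phi)\le K\}$ has at least $M$ connected components that each contain an admissible pair with $\operatorname{IT}(\phi)\le6r+105$.*
3. *We have $K<N\le bK$, where $b$ is bounded by a fixed polynomial in the length of the instance.*

*Proof.* Put $\ell=2r+1$, $T=6r+5$ and $H=20^T$. Choose $\nu$ with $O(T)$ binary digits, so close to $\sqrt2$ that Lemma 4.1 applies and $\tau_0\le\eta/H$. Take $\gamma$ and the two lists of offsets from Lemma 4.4. With a sufficiently large absolute constant $C_1$, set
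$$
\Lambda=\Big\lceil\frac{C_1H}{\tau_0\gamma}\Big\rceil,\qquad Q=\Lambda^K .
$$
The length of $\Lambda$ is polynomial in the length of the instance and does not depend on $K$.

Divide both lists of offsets by $Q$. Apply Lemma 4.3 to the first list with origin $(3K,7K)$, and to the second list with origin $(7K,3K)$. This gives vectors $f^1,f^2$ supported on quadrants $\mathcal Q_1,\mathcal Q_2$. Neither quadrant meets $\mathcal B$ or contains a scheduled node of the other chain. Define
$$
f=Q^2\bar f+Q^4(f^1+f^2),\qquad q=8f .
$$
Since $f^1,f^2\ge0$, the vector $x^*=Q^2\bar x-Q^4(f^1+f^2)$ is a fixed point of (4). The solution $z^*=x^*_+$ equals $Q^2y$ on $\mathcal B$ and zero elsewhere.

Put $\hat t(\omega)=Q\Lambda\omega(\omega-\omega_0)$. Whenever Lemma 4.3 applies, homogeneity shows that the outputs $Y_1,Y_2$ of the two separate chains satisfy
$$
\big|Q\max(Y_1,Y_2)-\Psi(\hat t)\big|\le\gamma|\hat t|/2. \tag{17}
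$$

**Claim 1.** *If $\phi\in\mathcal S$ and $k=\operatorname{IT}(\phi)\le K$, then $\phi\in\mathcal N$, and $\hat t(\omega)$ lies in one of the intervals of Lemma 4.4.*

By Lemma 2.3, $\|z^{(k)}-z^*\|<10^{-4}$. By Lemma 3.1(1), the vectors $f^1,f^2$ do not affect $\mathcal B$ during the first $K$ steps. Replacing the initial vector by zero changes $x^{(k)}$ by at most $7^K$. After division by $Q^2$, Lemma 4.1(1) and (3) therefore apply with $\epsilon=2\cdot7^KQ^{-2}\le(14/\Lambda^2)^K$. We obtain
$$
\phi\in\mathcal N,\qquad |\tau-\tau_0|\le2^{O(K)}Q^{-2},\qquad |\omega-\omega_0|=O(\Lambda^{-2}). \tag{18}
$$
In particular, $\Lambda|\omega-\omega_0|\le\eta$.

We next exclude $k=1$. On $\mathcal B$, the vector $h=(\nu^2/2,-\nu,1)^T$ is orthogonal to $y$ and $Ly$. By (7), it is also orthogonal to $f_{\mathcal B}$. Since $m$ is even, $x^{(0)}$ equals one exactly in the odd columns. Thus $x^{(0)}$, $Lx^{(0)}$ and $Ex^{(0)}$ restrict to $(1,0,1)$, $(0,1,0)$ and $(1,2,1)$ on $\mathcal B$. Equation (4) gives
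$$
h^T(I-\tau L)\big(x^{(1)}_{\mathcal B}-Q^2y\big)=\theta\Big(1+\frac{\nu^2}2\Big)+\tau\nu+a\omega\Big(1+\frac{\nu^2}2-2\nu\Big)<-\frac12 .
$$
Hence $\|x^{(1)}_{\mathcal B}-Q^2y\|>1/8$, which is incompatible with $k=1$. So $2\le k\le K$.

Suppose that $\hat t$ lies in none of the intervals. By (17), some chain $i$ has $Y_i\ge\gamma/(2Q)$. Consider the run from zero with data $Q^4f^i$ at $(\omega,\tau_0)$. By Lemma 4.3(2) and (4), some node $v\notin\mathcal B$ has, at time $k$, a value of at least
$$
7^{-K}Q^3/\Lambda. \tag{19}
$$
If $i=1$, then $v$ lies in a row at most $5K$, while $\mathcal Q_2$ begins in row $7K-1$. If $i=2$, then $v$ lies in a column at most $3K$, while $\mathcal Q_1$ begins in a column at least $6K$. By Lemma 3.1(1), the other chain does not affect the true value $x^{(k)}_v$.

By Lemma 3.1(4), by (18) and by $\|f^i\|\le\Lambda^2$, the true value differs from the comparison value by
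$$
O\big(1+10^{2m}Q^2+|\tau-\tau_0|\,Q^4\Lambda^2\big)\le2^{O(K)}\Lambda^2Q^2 .
$$
Since $Q=\Lambda^K$, $K>100$ and $C_1$ is large, this is less than half of (19). Thus $z^{(k)}_v>1$, whereas $z^*_v=0$. This contradiction proves Claim 1.

**Claim 2.** *Each interval of Lemma 4.4 contains $\hat t(\omega)$ for some admissible pair with $\operatorname{IT}\le T+100$.*

Take $\tau=\tau_0$. Choose $\omega$ with $|\omega-\omega_0|\le1/(\Lambda Q)$ so that $\hat t(\omega)$ is the point given by Lemma 4.4(1). Then $5<8+\phi_1<8$ and $-1<\phi_2<0$, so the pair satisfies (3). By (17), $Y_1,Y_2\le-\gamma/Q$. Hence Lemma 4.3(1) holds for both chains at all times.

Wherever one of the two chain runs is positive, the other vanishes. Their sum is therefore the run from zero with data $f^1+f^2$. By Lemma 3.1(4), the true run differs from $Q^4$ times this sum by $O(10^{2m}Q^2)<\gamma Q^3$. Consequently, for $k\ge1$, nodes of $\mathcal Q_1\cup\mathcal Q_2$ fire only at their scheduled times, and the two output nodes never fire. In particular, no node of $\mathcal Q_1\cup\mathcal Q_2$ with a neighbor outside this set fires at a time $k\ge1$.

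Now let $\tilde x^{(k)}$ be the run with data $Q^2\bar f$ from the initial vector of Method 3.1. It differs from the corresponding run from zero by at most $0.83^k$. By Lemma 4.1, it is negative outside $\mathcal B$ for $k\ge1$, and
$$
\|\tilde x^{(k)}_{\mathcal B}-Q^2y\|\le2Q^{2-k}+0.83^k .
$$
Outside $\mathcal Q_1\cup\mathcal Q_2$, equation (4) involves nodes of this set only through the positive parts of neighbors. These agree for the two runs at every time. Hence $x^{(k)}=\tilde x^{(k)}$ outside $\mathcal Q_1\cup\mathcal Q_2$.

For $k=T+100$, the vector $z^{(k)}$ is therefore supported on $\mathcal B$. Lemma 2.3 gives
$$
\operatorname{RES}(z^{(k)})\le13\sqrt3\,\big(2Q^{2-k}+0.83^k\big)<10^{-5}.
$$
This proves Claim 2.

The two claims give (1) and (2), because $\hat t$ is continuous and the intervals are open and disjoint. The unshifted pair lies in $\mathcal S\setminus\mathcal N$, so $N>K$ by Claim 1. The unshifted iteration contracts by the factor $5/7$, and $\log\|x^*\|=O(K\log\Lambda)$. Hence $N=O(K\log\Lambda)$, which proves (3). ∎

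**Corollary 5.1.** *Fix $0<\delta<1/2$. Given $m$ and a rational vector $q$, it is NP-hard to distinguish between the following cases:*

1. *some admissible pair has $\operatorname{IT}(\phi)\le N^\delta$;*
2. *every pair in $\mathcal S$ has $\operatorname{IT}(\phi)>N^{1-\delta}$.*

*Unless P = NP, no polynomial-time algorithm always returns a rational pair $\phi\in\mathcal S$ with $\operatorname{IT}(\phi)\le N^{1-2\delta}\operatorname{IT}^*$. Both assertions remain true when $\mathcal S$ is replaced by the admissible region.*

*Proof.* Enlarge the polynomial bound $b$ so that $b\ge6r+105$, and take $K=b^{\lceil1/\delta\rceil}$. Then $b\le K^\delta\le N^\delta$ and $K\ge N/b\ge N^{1-\delta}$. The first assertion now follows from Theorem 5.1 and Lemma 2.1.

An algorithm of the stated kind would return a pair with $\operatorname{IT}(\phi)\le K$ exactly when the instance of Partition is solvable. This can be checked by performing $K$ steps in rational arithmetic. The last assertion follows from Remark 3.1, since the fast pairs in Theorem 5.1 are admissible. ∎

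**Corollary 5.2.** *For every $K\ge111$, there is a rational $q$, with $m=10K$, for which $\{\phi\in\mathcal S:\operatorname{IT}(\phi)\le K\}$ has at least $2^{\lfloor(K-105)/6\rfloor}$ connected components.*

*Proof.* Apply Theorem 5.1 with $r=\lfloor(K-105)/6\rfloor$ and $d_1=\dots=d_r=0$. ∎

The next result shows how close these bounds are to the best possible. It also shows that the difficulty comes from the modulus term.

**Theorem 5.2.** *Consider the problem of deciding whether $\operatorname{IT}^*\le K$, given $m$, $K$ and a rational vector $q$.*

1. *The problem is NP-complete.*
2. *It can be solved in time $(nK)^{O(K)}$ times a polynomial in the input length. Under the exponential time hypothesis, it cannot be solved in time $2^{o(K)}$ times such a polynomial, even when $n=100K^2$.*
3. *Suppose that $|x^{(k)}|$ in (2) is replaced by $x^{(k)}$, and that the residual is replaced by $\|Ax^{(k)}+q\|_2$. Then $\operatorname{IT}^*$ can be computed in polynomial time.*

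*Proof.* The unshifted step contracts by the factor $5/7$, also in the linear case. Hence
$$
\operatorname{IT}^*\le N=O\big(\log(m+1)+\log(2+\|q\|)\big), \tag{20}
$$
and we may assume that $K$ is polynomial in the input length.

A *history* of length $k$ specifies the signs of the entries of $x^{(1)},\dots,x^{(k)}$. It also specifies which argument attains each minimum in $\operatorname{RES}(z^{(k)})$. Since $L^{2m-1}=0$, a fixed history makes each entry of $x^{(k)}$ a polynomial in $(\omega,\tau)$ of degree at most $2mk$. Its coefficients have polynomial length. By Lemma 2.2, one can decide in polynomial time whether some pair in $\mathcal S$ has this history and passes the stopping test. A history is therefore a certificate. Together with Theorem 5.1, this proves (1).

Given the earlier signs, Lemma 2.2 lists $(nK)^{O(1)}$ candidates for the next sign vector, and likewise for the choice of the minima. Searching the resulting tree gives the upper bound in (2). The lower bound follows from Lemma 2.1 and Theorem 5.1 with $K=6r+105$.

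In the linear case, the squared residual at each step is a single polynomial. Applying Lemma 2.2 for $k=1,\dots,N$ proves (3). ∎

**Remark 5.1.** The large entries of $q$ are essential. If $\|q\|$ is polynomial in $n$, then (20) and Theorem 5.2(2) give a quasi-polynomial algorithm. The results therefore do not conflict with the success of the grid search on the right-hand sides tested in [5].

**Remark 5.2.** The complementarity problems constructed here are themselves easy. Their solutions have three nonzero entries, and the unshifted method reaches the tolerance in polynomially many steps. Only the selection of the parameters is hard.

## 6 Conclusions and Future Work

The selection of the shifts of the RSMGS method has been shown to be NP-hard for the five-point test matrix, with the initial vector and the tolerance used in [5]. In exact arithmetic and over the admissible region, no polynomial-time rule guarantees a factor $N^{1-\delta}$ from the optimal iteration count for any fixed $\delta>0$, unless P = NP. An efficient strategy for nearly optimal shifts must therefore restrict the right-hand sides or use another measure of speed, such as an asymptotic or average convergence factor.

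For $n=100K^2$, a gap remains between the bounds $2^{\Omega(K)}$ and $2^{O(K\log K)}$. The construction also uses the lower triangular form of the shift. It would be of interest to treat the upper triangular shift considered in [5], as well as randomly perturbed right-hand sides.
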